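\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Learning from Corrupted Human Feedback\\ and the Computational Price of a Reward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

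\begin{abstract}
Reinforcement learning from human feedback (RLHF) fits a reward to pairwise preferences, some of which may be corrupted. We study the tabular Bradley--Terry model with $d$ state-action pairs, $n$ arbitrary comparisons, and an adversary who flips an $\epsilon$ fraction of the labels. We give a polynomial-time estimator of the true preference probabilities whose mean absolute error is $O(\epsilon+\sqrt{d/n})$, up to lower-order terms. This is the minimax rate, and it requires no condition on the comparison graph and no bound on the rewards. The estimator is an equilibrium of an antisymmetric game over a semidefinite relaxation, and it does not output a reward. We prove that this is unavoidable. For rewards of range $B\le\epsilon^{-1/2}$, the best corruption error of a polynomial-time algorithm that outputs a reward is $\Theta(B\epsilon)$. For larger ranges it lies between $\Omega(\sqrt\epsilon)$ and $O(\sqrt\epsilon\log^2n)$. These lower bounds are reductions from Unique Games. Finally, minimizing any continuous, strictly decreasing per-comparison loss, including that of the robust method $R^3M$, can give error $\Omega(\sqrt\epsilon)$ even when the true reward has range one.
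\end{abstract}

\section{Introduction}

Aligning a model with human preferences usually begins by fitting a scalar reward to pairwise comparisons, either explicitly \cite{christiano} or through the policy \cite{dpo}. Annotators make mistakes, and some act in bad faith. It is therefore important to know how much accuracy an efficient learner must lose to corrupted labels.

Bukharin et al.\ \cite{r3m} studied this question for tabular rewards and a fixed, arbitrary list of comparisons. Their method, $R^3M$, adds an $\ell_1$-penalized shift to each logit. With $d$ state-action pairs, $n$ comparisons and $\epsilon n$ outliers, they bound the root mean squared error by a multiple of $\sqrt\epsilon+\sqrt{d/n}$. The multiple is exponential in the bounds assumed on the reward and on the perturbations. This leaves open whether the square root and the dependence on the size of the reward are necessary, and whether a better loss function would remove them.

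We answer these questions for the mean absolute error of the predicted preference probabilities. The answer depends on what the learner must output. A \emph{reward model} predicts through the Bradley--Terry formula \cite{bt} from one reward vector. A \emph{preference model} may assign any probability to each pair, as in Nash learning from human feedback \cite{munos}. The clean labels always follow the Bradley--Terry model. The table gives the worst-case error caused by corruption.

\begin{center}
\begin{tabular}{lll}
\toprule
Learner & Corruption error & Source\\
\midrule
Preference model, polynomial time, any range & $\Theta(\epsilon)$ & Theorem \ref{thm:main}\\
Reward model, unlimited time, any range & $\Theta(\epsilon)$ & Remark \ref{rem:opt}\\
Reward model, polynomial time, range $B\le\epsilon^{-1/2}$ & $\Theta(B\epsilon)$ & Theorems \ref{thm:round}, \ref{thm:hard}\\
Reward model, polynomial time, range $B>\epsilon^{-1/2}$ & $\Omega(\sqrt\epsilon)$, $O(\sqrt\epsilon\log^2n)$ & Theorems \ref{thm:round}, \ref{thm:hard}\\
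Minimizer of a decreasing loss, true range $1$ & $\Omega(\sqrt\epsilon)$ & Theorem \ref{thm:loss}\\
\bottomrule
\end{tabular}
\end{center}

Thus optimal robustness is computationally feasible on every comparison graph, but an efficient learner that insists on a reward gives it up as the range grows. The usual argument for preference models is that people may be intransitive. Here a preference model wins even though the honest annotators follow a reward exactly.

Our algorithm rests on one observation. A tournament of robust tests between candidate rewards is an antisymmetric game, so its value is zero over \emph{any} compact convex relaxation of the candidates. The relaxation need not approximate the set of rewards. It only has to be unable to fit the label noise, and we prove this for a semidefinite relaxation by localizing Grothendieck's inequality.

\section{Related works}

\noindent\textbf{Robust reward modeling}. Mandal et al.\ \cite{mandal} treat corrupted offline RLHF with linear rewards. They obtain nearly linear dependence on $\epsilon$ under uniform coverage and $\sqrt\epsilon$ under weaker coverage. Zhou et al.\ \cite{zhou} combine corruption with privacy, and recent methods trim or reweight comparisons \cite{yang,luo}. Robust rank aggregation has been studied mainly on random comparison graphs \cite{agarwal,datar}. Recent analyses of general graphs \cite{han,yangma} concern uncorrupted outcomes. We know of no earlier polynomial-time estimator with the optimal rate on all graphs and at all reward ranges.

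\noindent\textbf{Robust estimation by testing}. Error linear in $\epsilon$ in total variation is classical when computation is ignored \cite{yatracos,baraud}. Our payoff is a smoothed form of Baraud's total variation test \cite{baraud}. The relaxation by one positive semidefinite matrix per Fourier frequency comes from group synchronization \cite{bandeira}, and Gu\'edon and Vershynin \cite{gv} used Grothendieck's inequality to control noise in semidefinite estimators. What we add is to play the tournament over the relaxation, together with a localized noise bound that removes logarithms from the leading terms.

\noindent\textbf{Proper and improper ranking}. For deterministic orderings a qualitative gap is known. Finding a nearly consistent ordering is Unique-Games-hard \cite{gmr}, whereas predicting as well as the best ordering is tractable \cite{hks}. The first result concerns unrestricted range, and the second does not estimate probabilities. Our reduction follows the template of \cite{kkmo}, with heavily weighted equality constraints as in \cite{evw}. Our rounding for unbounded rewards adapts the cycle relaxation for feedback arc sets \cite{seymour}.

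\section{Robust preference learning from corrupted human feedback}

This section sets up the model, defines the estimator and shows how to compute it. It ends with a way to turn the estimate into a reward.

\subsection{Corruption model}

We work in the tabular bandit setting and call each of the $d=|\mathcal S||\mathcal A|\ge2$ state-action pairs an \emph{item}. The data consist of $n$ fixed pairs of items $(a_i,b_i)$. Repeated pairs and $a_i=b_i$ are allowed. For $r\in\R^d$ write
\[
z_i(r)=r(a_i)-r(b_i),\qquad p_i(r)=\sigma(z_i(r)),\qquad \sigma(z)=1/(1+e^{-z}).
\]
The true reward is $r^*$, and $p^*=p(r^*)$. The clean labels $y_i^0\sim\mathrm{Bernoulli}(p_i^*)$ are independent. An adversary, who may be randomized and who sees $r^*$ and all clean labels, changes at most $s=\epsilon n$ of them. The learner observes the result $y\in\{0,1\}^n$. The error of a prediction $p\in[0,1]^n$ is
\[
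\err(p)=\frac1n\sum_{i=1}^n|p_i-p_i^*|.
\]
This is the total variation distance between the predicted and the true law of a random labeled comparison from the design.

The \emph{range} of $r$ is $\max r-\min r$. The learner is given a bound $B\in\{1,2,\dots\}\cup\{\infty\}$ on the range of $r^*$, where $B=\infty$ means no information. Put
\[
\bar B=\min\{B,\lceil d\log n\rceil\},\qquad L=2\bar B+1.
\]
Logarithms are natural, and $C$ denotes a universal constant whose value may change. Since $\sigma'(z+t)\ge e^{-|t|}\sigma'(z)$, we have
\begin{equation}\label{eq:sigma}
|\sigma(z+u)-\sigma(z)|\ \ge\ \sigma'(z)(1-e^{-|u|})\ \ge\ \tfrac12\sigma'(z)\min\{1,|u|\}.
\end{equation}

\begin{remark}
The model contains the sparse logit perturbations of \cite{r3m}, with no bound on their size: the adversary redraws the labels on the support of the perturbation.
\end{remark}

\subsection{Method}

We replace a reward by a family of distributions for its gaps. Let $\cQ$ be the set of families $Q=(Q_{ab})_{a,b\in[d]}$ of distributions on $\frac1n\Z\cap[-\bar B,\bar B]$ such that $Q_{aa}$ is the point mass at $0$, $Q_{ba}$ is the reflection of $Q_{ab}$, and
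\begin{equation}\label{eq:psd}
M^k(Q):=\big(\E_{z\sim Q_{ab}}\,e^{\ii\omega_kz}\big)_{a,b\in[d]}\succeq0\quad\text{for all integers }k\ge1,\qquad\omega_k=\pi k/L.
\end{equation}
The set $\cQ$ is compact and convex. A \emph{grid reward} is a vector with entries in $\frac1n\Z\cap[0,\bar B]$. Each grid reward $r$ gives a member $Q^r\in\cQ$, whose $(a,b)$ entry is the point mass at $r(a)-r(b)$.

For a parameter $\tau\in(0,1]$, define the smoothed sign $\psi(u)=\sign(u)\big(1-(1-|u|/\tau)_+^2\big)$ and the payoff
\begin{equation}\label{eq:payoff}
\Phi(Q,Q')=\sum_{i=1}^n\E_{z\sim Q_{a_ib_i}}\E_{z'\sim Q'_{a_ib_i}}\Big[\psi(z-z')\Big(\frac{\sigma(z)+\sigma(z')}2-y_i\Big)\Big].
\end{equation}
A positive payoff means that the labels favor $Q'$ over $Q$. Our estimator is any $\hat Q\in\cQ$ satisfying
\begin{equation}\label{eq:est}
\max_{Q'\in\cQ}\Phi(\hat Q,Q')\le1,\qquad\text{with predictions}\qquad\hat p_i=\E_{z\sim\hat Q_{a_ib_i}}\sigma(z).
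\end{equation}
The payoff is bilinear and $\Phi(Q,Q')=-\Phi(Q',Q)$. By the minimax theorem $\min_Q\max_{Q'}\Phi(Q,Q')=0$, so $\hat Q$ exists for every $y$.

\subsection{Convex optimization}\label{sec:opt}

The matrix $M^k(Q)$ has period $2Ln$ in $k$, and it is the all-ones matrix at $k=2Ln$. So only the constraints with $1\le k<2Ln$ matter. Hence $\cQ$ is cut out of a product of simplices, indexed by $a<b$, by polynomially many linear matrix inequalities.

There is also an explicit interior point, namely the average of $Q^r$ over all grid rewards. For $a\ne b$ it gives every gap probability at least $(n\bar B+1)^{-2}$. Its matrix $M^k$ has all off-diagonal entries equal to $\beta_k=\E\cos(\omega_kz)\ge0$. Its least eigenvalue is therefore
\[
1-\beta_k\ge(n\bar B+1)^{-2}\big(1-\cos(\pi/(Ln))\big).
\]
So $\cQ$ contains a known ball of inverse polynomial radius. The ellipsoid method \cite{gls} evaluates the convex function $Q\mapsto\max_{Q'}\Phi(Q,Q')$ and minimizes it to the accuracy in \eqref{eq:est}, in time polynomial in $n$, $d$ and $\log(1/\tau)$.

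\subsection{Extension to reward models}\label{sec:round}

Let $[z,x]$ denote the interval between $z$ and $x$, in either order, and define
\[
\varphi(z,z')=\int_{[z,z']}\ \max_{t\in[z,x]}\sigma'(t)\,dx .
\]
The slope of $\varphi(z,\cdot)$ does not decrease in magnitude as we move away from $z$, so $\varphi(z,\cdot)$ is convex. We obtain a reward by solving, to additive error $1$, the convex program
\begin{equation}\label{eq:round}
\min_{r\in[0,\bar B]^d}\ \sum_{i=1}^n\E_{z\sim\hat Q_{a_ib_i}}\varphi(z,z_i(r)).
\end{equation}
Appendix \ref{app:round} gives a second rounding for large or unknown ranges.

\section{Theoretical analysis}

Fix a failure probability $\alpha\in(0,1)$ and let
\[
D=d+\log(1/\alpha)+\log\log(en).
\]
We assume $D\le n$, since otherwise the upper bounds on $\err$ below are trivial. On clean data with constant range, maximum likelihood has error $O(\sqrt{D/n})$ \cite{zhu}. Our first theorem adds only $O(\epsilon)$ to this.

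\begin{theorem}[Preference models]\label{thm:main}
For every design and every $r^*$ of range at most $B$, the following holds with probability at least $1-\alpha$, for all choices of at most $s$ flips and all $\tau\in(0,1]$. The estimator \eqref{eq:est} satisfies $\hat p-p^*=e'+e''$ with
\[
\|e'\|_1\le\Gamma,\qquad\|e''\|_2^2\le\tau\Gamma,\qquad\Gamma=4s+CD\big(\tau^{-1}+\log^2L\big).
\]
In particular, the choice $\tau=\sqrt{D/n}$, which does not depend on $s$, gives in polynomial time
\begin{equation}\label{eq:main}
\err(\hat p)\le8\epsilon+C\sqrt{\frac Dn}+C\,\frac{D\log^2L}{n}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:opt}
Even for $B=\infty$ we have $L=O(d\log n)$, and the last term of \eqref{eq:main} is dominated once $n\ge D\log^4L$. The rate $\epsilon+\sqrt{d/n}$ is minimax optimal. Indeed, on a perfect matching with equal multiplicities the task is to estimate $d/2$ unrelated coins, which costs $\Omega(\sqrt{d/n})$. Also, labels of bias $1/2$ and of bias $1/2+\epsilon/10$ can be coupled to differ in at most $\epsilon n$ places with probability $0.9$. With unlimited time a reward model has the same rate: the grid reward whose predictions are closest to $\hat p$ has error at most $2\err(\hat p)+2/n$, by \eqref{eq:grid} below.
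\end{remark}

\begin{remark}
If $s$ is known, the choice $1/\tau=\max\{s/D,\log^2L\}$ gives $\|e''\|_2^2\le CD$ and $\|e'\|_1\le C(s+D\log^2L)$. The error then splits into a part of the same size as on clean data and a part to which each flip contributes constant total mass. Since $\|\hat p-p^*\|_2^2\le2\|e'\|_1+\|e''\|_2^2$, the mean squared error is $O((s+D\log^2L)/n)$. This is the rate of \cite{r3m} on the probability scale, without an exponential constant.
\end{remark}

We turn to learners that must output a reward.

\begin{theorem}[Reward models: upper bounds]\label{thm:round}
On the event of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] With $\tau=\min\{1,\bar B\sqrt{D/n}\}$, the solution $\hat r$ of \eqref{eq:round} satisfies
\[
\err(p(\hat r))\le C\Big(B\epsilon+\sqrt{D/n}+\frac{BD\log^2L}n\Big).
\]
\item[(b)] A randomized polynomial-time algorithm returns a reward $\hat r$ whose error, in expectation over the algorithm's coins, is at most $C\sqrt\gamma\log^2n$. Here $\gamma$ is the right side of \eqref{eq:main}, and $B=\infty$ is allowed.
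\end{enumerate}
\end{theorem}

For the lower bound, a \emph{unique game} is a bipartite graph on $U\cup V$, regular on the side $U$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\kappa:U\cup V\to[R]$ satisfies the edge $uv$ if $\pi_{uv}(\kappa(v))=\kappa(u)$. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies.

\begin{assumption}\label{as:ugc}
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, and for each $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.
\end{assumption}

The second part is the Unique Games Conjecture \cite{khot,kr}. A proof of it has been announced \cite{openai}, which would leave only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\begin{theorem}[Reward models: hardness]\label{thm:hard}
Let Assumption \ref{as:ugc} hold and let $c=1/2000$. Fix an integer $B\ge1/c$, a rational $\epsilon\in(0,c^2]$ and any $A\ge1$. No randomized polynomial-time algorithm outputs, with probability at least $2/3$, a reward $\hat r\in\R^d$ with
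\[
\err(p(\hat r))\le c\min\{B\epsilon,\sqrt\epsilon\}
\]
on all instances that have $n\ge d^A$ comparisons, a true reward of range at most $B$, and at most $\epsilon n$ flips.
\end{theorem}

\begin{remark}
The output $\hat r$ may have any range. The adversary in the proof only shifts the logits of a fixed set of at most $\epsilon n$ comparisons, each by at most $B+1$. So the lower bound holds for deterministic sparse perturbations of the kind considered in \cite{r3m}.
\end{remark}

The last theorem is unconditional. It shows that even at constant range, where Theorem \ref{thm:round}(a) gives a reward with corruption error $O(\epsilon)$, changing the training loss does not achieve this.

\begin{theorem}[Loss minimization]\label{thm:loss}
Let $\ell:\R\to\R$ be continuous and strictly decreasing, let $4\le B<\infty$, and let $0<\epsilon\le1/4$. There is a design on $O(\epsilon^{-1/2})$ items and a true reward of range at most $1$ with the following property. If the design is replicated so that $n\to\infty$, then with probability tending to one the adversary can force every minimizer of $\sum_i\ell\big((2y_i-1)z_i(r)\big)$ over rewards of range at most $B$ to have error at least $\sqrt\epsilon/640$.
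\end{theorem}

\begin{remark}
Minimizing out the shift in $R^3M$ gives $\ell_\lambda(z)=\min_\delta\{-\log\sigma(z+\delta)+\lambda|\delta|\}$, whose derivative is $-\min\{\lambda,\sigma(-z)\}$. So Theorem \ref{thm:loss} covers every $\lambda>0$, as well as bounded nonconvex losses. The guarantee in \cite{r3m} uses the penalty $1/n$ against an averaged likelihood, which is $\lambda=1$ here. At that value all fitted shifts vanish and the estimator is constrained maximum likelihood.
\end{remark}

Theorems \ref{thm:main} and \ref{thm:hard} are proved in Section \ref{sec:proof}. Theorems \ref{thm:round} and \ref{thm:loss} are proved in Appendices \ref{app:round} and \ref{app:loss}.

\section{Discussions}

\noindent\textbf{From Predictions to Policies}. Suppose that the difference between the state-action distributions of two policies can be written as $\frac1n\sum_if_i(\mathbf 1_{a_i}-\mathbf 1_{b_i})$ with $|f_i|\le K$. For finite $B$, the reward in Theorem \ref{thm:round}(a) estimates the difference of their values within $K\err(p(\hat r))/\sigma'(B)$, by the mean value theorem. For constant $B$, the cost of corruption is thus $O(K\epsilon)$.

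\noindent\textbf{Limitations}. The upper and lower bounds for efficient reward models match up to universal constants when $B\le\epsilon^{-1/2}$. For larger $B$ they differ by $\log^2n$, and hardness is proved only for constant $\epsilon$. Like the theorem in \cite{r3m}, our guarantees concern tabular rewards and the observed design. We do not know an efficient analogue of Theorem \ref{thm:main} for general linear rewards. The semidefinite program has polynomial size but is large, and we make no claim about its practical speed.

\section{Proof of Main Theorems}\label{sec:proof}

The three lemmas stated in this section are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:main}}

We first move the truth to the grid. Sort the entries of $r^*$ and shrink every consecutive gap larger than $\log n$ to $\log n$. Translate so that the minimum is $0$, and round down to multiples of $1/n$. This gives a grid reward $\bar r$. Write $\bar z_i=z_i(\bar r)$, $\bar p_i=p_i(\bar r)$ and $v_i=p_i^*(1-p_i^*)=\sigma'(z_i(r^*))$. Shrinking changes each probability by at most $1/n$, and so does rounding. Also $|\bar z_i|\le|z_i(r^*)|+1$. Hence
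\begin{equation}\label{eq:grid}
\|\bar p-p^*\|_1\le2,\qquad v_i\le e\,\sigma'(\bar z_i).
\end{equation}

Let $\hE$ denote expectation over $Z_i\sim\hat Q_{a_ib_i}$ with the data fixed. Define
\[
U_i=Z_i-\bar z_i,\qquad\Delta_i=\sigma(Z_i)-\bar p_i,\qquad\cE=\sum_i\hE\big[\min\{1,|U_i|/\tau\}\,|\Delta_i|\big].
\]
Put $F_i=\hE\psi(U_i)\in[-1,1]$ and $w_i=y_i^0-p_i^*$. The variables $U_i$ and $\Delta_i$ have the same sign, and $|\psi(u)|\ge\min\{1,|u|/\tau\}$. So \eqref{eq:est} gives
\[
1\ge\Phi(\hat Q,Q^{\bar r})\ge\tfrac12\cE-\sum_iF_i(y_i-\bar p_i).
\]
Since $y-\bar p=(y-y^0)+w+(p^*-\bar p)$, we obtain
\begin{equation}\label{eq:basic}
\tfrac12\cE\le s+3+\sum_iF_iw_i .
\end{equation}
The adversary has now been accounted for. It remains to bound the last sum uniformly over $\cQ$. We expand $\psi$ in the frequencies that \eqref{eq:psd} controls.

\begin{lemma}\label{lem:fourier}
Let $K_k=\max\{4,2\omega_k,\tau\omega_k^2\}$. There are $c_k\ge0$ such that $\psi(u)=\sum_{k\ge1}c_k\sin(\omega_ku)$ for $|u|\le2\bar B$, and
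\[
\sum_kc_k\le\sum_kc_k\sqrt{K_k}\le C(\log L+\tau^{-1/2}).
\]
Moreover, for all real $u$, $\ 2(1-\cos\omega_ku)\le K_k\min\{1,|u|/\tau\}\min\{1,|u|\}$.
\end{lemma}

Let $\cC$ be the set of Hermitian positive semidefinite $d\times d$ matrices with unit diagonal. For $N\in\cC$ put $h_i(N)=2(1-\operatorname{Re}N_{a_ib_i})$ and $\rho(N)=\sum_iv_ih_i(N)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\alpha$, every $N\in\cC$ satisfies
\[
\Big|\sum_iw_i\operatorname{Im}N_{a_ib_i}\Big|\le C\big(\sqrt{D\rho(N)}+D\big).
\]
\end{lemma}

This event depends only on the clean labels, and we assume that it holds. Define
\[
N^k_{ab}=e^{-\ii\omega_k\bar r(a)}\,M^k(\hat Q)_{ab}\,e^{\ii\omega_k\bar r(b)} .
\]
Then $N^k\in\cC$ and $N^k_{a_ib_i}=\hE e^{\ii\omega_kU_i}$. By \eqref{eq:sigma} and \eqref{eq:grid}, $v_i\min\{1,|U_i|\}\le6|\Delta_i|$. The last part of Lemma \ref{lem:fourier} therefore gives $\rho(N^k)\le6K_k\cE$. Since $|U_i|\le2\bar B$, the two lemmas yield
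\begin{align*}
\sum_iF_iw_i=\sum_kc_k\sum_iw_i\operatorname{Im}N^k_{a_ib_i}
&\le C(\log L+\tau^{-1/2})\big(\sqrt{D\cE}+D\big)\\
&\le\tfrac14\cE+CD(\log^2L+\tau^{-1}).
\end{align*}
Substituting in \eqref{eq:basic},
\begin{equation}\label{eq:E}
\cE\le4s+CD(\tau^{-1}+\log^2L).
\end{equation}

Now set
\[
e_i'=\hE\big[\Delta_i\mathbf 1\{|U_i|>\tau\}\big]+\bar p_i-p_i^*,\qquad e_i''=\hE\big[\Delta_i\mathbf 1\{|U_i|\le\tau\}\big].
\]
Then $\hat p-p^*=e'+e''$ and $\|e'\|_1\le\cE+2$. Since $|\Delta_i|\le|U_i|$, Jensen's inequality gives
\begin{equation}\label{eq:small}
\|e''\|_2^2\le\sum_i\hE\big[\Delta_i^2\mathbf 1\{|U_i|\le\tau\}\big]\le\tau\cE .
\end{equation}
This proves the decomposition. Finally $\|\hat p-p^*\|_1\le\Gamma+\sqrt{n\tau\Gamma}\le2\Gamma+n\tau$, which gives \eqref{eq:main}. The running time was bounded in Section \ref{sec:opt}. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

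The data will contain many intransitive cycles of length $B$. A reward must break each cycle somewhere, and ties between cycles make the choice of break points encode a unique game. Set
\[
\theta=\min\{1/2,B\epsilon/2\},\qquad m=\big\lceil\sqrt{8/\epsilon}\,\big\rceil\le4/\sqrt\epsilon,\qquad\eta=2/m^2\le\epsilon/4 .
\]
Given a unique game, the items are the pairs $(v,x)\in V\times\Z_B^R$. Write $(x\circ\pi)_j=x_{\pi(j)}$. To draw a comparison, pick a uniform $u\in U$, independent uniform neighbors $v,v'$ of $u$, and a uniform $x\in\Z_B^R$. Then do one of the following.
\begin{itemize}
\item \emph{Step}, with probability $\theta$. Compare $(v,x+\mathbf 1)$ with $(v,x)$, where $\mathbf 1$ is the all-ones vector. The target probability is $2/3$.
\item \emph{Tie}, with probability $1-\theta$. Form $x'$ by resampling each coordinate of $x$ independently with probability $\eta$. Compare $(v,x\circ\pi_{uv})$ with $(v',x'\circ\pi_{uv'})$. The target probability is $1/2$.
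\end{itemize}
As $B$, $R$ and $\epsilon$ are constants, this distribution is uniform on a multiset of polynomial size. Replicate the multiset until $n\ge d^A$. Let $t_i$ be the target of comparison $i$, and put $\cost(r)=\frac1n\sum_i|p_i(r)-t_i|$.

For a function $f$ from items to $\{0,1\}$, let $\sep_{\rm step}(f)$ and $\sep_{\rm tie}(f)$ be the probabilities that $f$ separates the two items of a random step and of a random tie.

\begin{lemma}\label{lem:bool}
There is $\zeta\in(0,\epsilon/8]$, depending only on $B$ and $\epsilon$, such that if the game has value at most $\zeta$, then every $f$ satisfies
\[
\sep_{\rm tie}(f)\ge\frac{\sep_{\rm step}(f)}{2m}-\frac1{48m}.
\]
\end{lemma}

We use Assumption \ref{as:ugc} with this $\zeta$, and write $\epsilon'=\min\{B\epsilon,\sqrt\epsilon\}$. The hypotheses give $\epsilon\le c\epsilon'$.

\medskip\noindent\emph{Value at least $1-\zeta$.} Let $\kappa$ be an optimal labeling. Put $r^*(v,x)=x_{\kappa(v)}\log2$, reading $\Z_B$ as $\{0,\dots,B-1\}$. This reward has range at most $B$. A step has $p_i^*=t_i$ unless $x_{\kappa(v)}=B-1$. A tie has $p_i^*=t_i$ unless one of its two edges is unsatisfied or coordinate $\kappa(u)$ was resampled. So the fraction of comparisons with $p_i^*\ne t_i$ is at most
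\[
\theta/B+2\zeta+\eta\le\epsilon .
\]
Independent labels $y_i\sim\mathrm{Bernoulli}(t_i)$ are therefore distributed as a valid corruption of a sample from $r^*$. An algorithm as in the theorem, run on these labels, returns with probability at least $2/3$ a reward with $\cost(\hat r)\le c\epsilon'+\epsilon\le\epsilon'/1000$.

\medskip\noindent\emph{Value at most $\zeta$.} Let $r$ be any reward. Write $\cost(r)=\theta S+(1-\theta)T$, where $S$ and $T$ are the mean deviations on steps and on ties. Let $\chi:\R\to\{0,1\}$ change value at the points of a Poisson process of rate $1/2$, and let $f=\chi\circ r$. Two items with reward gap $z$ are separated with probability
\[
\tfrac12(1-e^{-|z|})=(1+e^{-|z|})\,|\sigma(z)-\tfrac12|.
\]
Hence $\E\sep_{\rm step}(f)\ge1/6-S$ and $\E\sep_{\rm tie}(f)\le2T$. If $S\le1/12$, Lemma \ref{lem:bool} gives $T\ge1/(96m)$. In every case,
\[
\cost(r)\ge\min\Big\{\frac\theta{12},\frac1{192m}\Big\}\ge\frac{\epsilon'}{768}.
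\]

The labels can be drawn without knowing the value of the game. Running the algorithm and evaluating $\cost(\hat r)$ thus distinguishes the two cases, which contradicts Assumption \ref{as:ugc}. \qed

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:fourier}}

Let $T$ be the sum of two independent uniform variables on $[-\tau/2,\tau/2]$. Then $\psi(u)=\E\sign(u+T)$. The square wave of period $2L$ that equals $\sign$ on $(-L,L)$ has Fourier series $\sum_{k\text{ odd}}\frac4{\pi k}\sin(\omega_ku)$. Convolving it with the law of $T$ gives a continuous function that equals $\psi$ on $[-2\bar B,2\bar B]$. Its coefficients vanish for even $k$, and for odd $k$ they are
\[
c_k=\frac4{\pi k}\Big(\frac{\sin(\omega_k\tau/2)}{\omega_k\tau/2}\Big)^2\le\frac2k\min\Big\{1,\frac4{\omega_k^2\tau^2}\Big\}.
\]
They are summable, so the series converges uniformly to that function.

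We have $K_k\le\pi^2$ for $k\le L$, $K_k\le\pi\omega_k$ for $L<k\le L/\tau$, and $K_k=\tau\omega_k^2$ for $k>L/\tau$. Hence
\[
\sum_kc_k\sqrt{K_k}\le C\Big(\sum_{k\le L}\frac1k+\sum_{L<k\le L/\tau}\frac1{\sqrt{kL}}+\sum_{k>L/\tau}\frac{L}{k^2\tau^{3/2}}\Big)\le C(\log L+\tau^{-1/2}).
\]
For the last claim, bound $2(1-\cos\omega_ku)$ by $\omega_k^2u^2$ when $|u|\le\tau$, by $2\omega_k|u|$ when $\tau<|u|\le1$, and by $4$ when $|u|>1$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

We use two known inequalities.
\begin{itemize}
\item The positive semidefinite Grothendieck inequality \cite{nesterov}. If $H$ and $X$ are real positive semidefinite $d\times d$ matrices and $X$ has unit diagonal, then $\langle H,X\rangle\le\frac\pi2\max_{\chi\in\{\pm1\}^d}\chi^\top H\chi$.
\item Talagrand's inequality in the form of \cite{kleinrio}. Let $X$ be the supremum of a separable family of sums $\sum_if_i(w_i)$ of centered functions of independent variables. Suppose that $|f_i|\le1$ and that each sum has variance at most $t$. Then $\Pr(X\ge\E X+x)\le\exp\big(-x^2/(2t+4\E X+3x)\big)$.
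\end{itemize}

\noindent\emph{Step 1: random signs.} Fix $g\in\R^n$ and let $\xi_i$ be independent uniform signs. We claim that there is a random variable $G$ with $\E G\le6\sqrt d$ such that
\begin{equation}\label{eq:signs}
\Big|\sum_i\xi_ig_i(1-N_{a_ib_i})\Big|\le G\Big(\sum_ig_i^2h_i(N)\Big)^{1/2}\qquad\text{for all }N\in\cC .
\end{equation}
Write $N_{ab}=\langle u_a,u_b\rangle$ with complex unit vectors $u_a$. Then $1-N_{a_ib_i}=\langle u_{a_i},u_{a_i}-u_{b_i}\rangle$ and $h_i(N)=\|u_{a_i}-u_{b_i}\|^2$.

Let the columns of $O$ be an orthonormal basis of the space $\{(g_iz_i(r))_i:r\in\R^d\}$, whose dimension is at most $d$. Working one coordinate at a time, we can write $g_i(u_{a_i}-u_{b_i})=\sum_jO_{ij}x_j$ for vectors $x_j$ with $\sum_j\|x_j\|^2=\sum_ig_i^2h_i(N)$. Put $W_{aj}=\sum_{i:a_i=a}\xi_iO_{ij}$. The sum in \eqref{eq:signs} equals $\sum_j\langle\sum_aW_{aj}u_a,x_j\rangle$, and
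\[
\sum_j\Big\|\sum_aW_{aj}u_a\Big\|^2=\langle WW^\top,\operatorname{Re}N\rangle\le\frac\pi2\max_{\chi\in\{\pm1\}^d}\|W^\top\chi\|^2=:G^2 .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:signs}.

For fixed $\chi$ and a fixed unit vector $o$, the variable $\langle W^\top\chi,o\rangle=\sum_i\xi_i\chi_{a_i}(Oo)_i$ is sub-Gaussian with variance proxy $1$. There are $2^d$ choices of $\chi$, and the sphere has a $\frac12$-net of size at most $5^d$. So $\E G\le\sqrt{\pi/2}\cdot2\sqrt{2d\log10}\le6\sqrt d$.

\medskip\noindent\emph{Step 2: the expected supremum.} For $t>0$ let $\cC_t=\{N\in\cC:\rho(N)\le t\}$, and set
\[
V=\E\sup_{N\in\cC_t}\sum_iw_i^2h_i(N),\qquad X_t=\sup_{N\in\cC_t}\Big|\sum_iw_i\operatorname{Im}N_{a_ib_i}\Big| .
\]
Since $\E w_i^2=v_i$, symmetrization gives $V\le t+2\E\sup_{\cC_t}\sum_i\xi_iw_i^2h_i(N)$. Condition on $w$ and apply the real part of \eqref{eq:signs} with $g_i=w_i^2$. Using $w_i^4\le w_i^2$ and Jensen's inequality, we get $V\le t+24\sqrt{dV}$. Hence $V\le2t+576d$.

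Now symmetrize $X_t$ and apply the imaginary part of \eqref{eq:signs} with $g_i=w_i$. This gives
\[
\E X_t\le12\sqrt{dV}\le C(\sqrt{dt}+d).
\]

\noindent\emph{Step 3: concentration.} We have $(\operatorname{Im}N_{a_ib_i})^2\le|1-N_{a_ib_i}|^2\le h_i(N)$. So each sum in $X_t$ has variance at most $t$, and its terms are bounded by $1$. By Talagrand's inequality, $X_t\le C(\sqrt{Dt}+D)$ except with probability $e^{-D}$. Take a union bound over $t=e^j$ for $1\le j\le\lceil\log n\rceil$. The total failure probability is at most $\log(en)e^{-D}\le\alpha$. Every $N\in\cC$ has $\rho(N)\le n$, so it lies in one of these sets $\cC_t$ with $t\le e\max\{\rho(N),1\}$. \qed

\subsection{Proof of Lemma \ref{lem:bool}}

For $g:\Z_B^R\to[0,1]$, let $\Inf_j^{\le K}(g)$ be the sum of the squared moduli of the Fourier coefficients whose support contains $j$ and has size at most $K$. Let $\Lambda_\varrho(\mu)$ be the probability that two standard Gaussians with correlation $\varrho$ both lie below the $\mu$-quantile.

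We use the Majority Is Stablest theorem for finite alphabets \cite[Theorem 4.4]{moo}. For all $B$, $\eta\in(0,1)$ and $\beta>0$, there are $K$ and $\iota>0$, independent of $R$, with the following property. If $g$ has mean $\mu$ and $\max_j\Inf_j^{\le K}(g)\le\iota$, then $\E g(x)g(x')\le\Lambda_{1-\eta}(\mu)+\beta$. We take $\beta=1/(144m)$ and choose $\zeta\le\epsilon/8$ with $\zeta<\beta\iota^2/(4K)$.

We also need the bound
\begin{equation}\label{eq:gauss}
\mu-\Lambda_{1-\eta}(\mu)\ge\mu(1-\mu)/m ,
\end{equation}
which follows from the rotation argument of \cite{ko}. Let $G,G'$ be independent standard Gaussians and put $G_j=G\cos\frac{j\pi}{2m}+G'\sin\frac{j\pi}{2m}$. The $\mu$-quantile separates $G_0$ from $G_m$ with probability $2\mu(1-\mu)$. It separates $G_j$ from $G_{j+1}$ with probability $2(\mu-\Lambda_{\cos(\pi/2m)}(\mu))$. A union bound gives \eqref{eq:gauss}, because $1-\eta\le\cos\frac\pi{2m}$ and $\Lambda_\varrho$ is nondecreasing in $\varrho$.

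Write $f_v=f(v,\cdot)$, let $g_u(x)=\E_{v\sim u}f_v(x\circ\pi_{uv})$, and let $\mu_u$ be the mean of $g_u$. Call $u$ \emph{bad} if $\Inf_j^{\le K}(g_u)>\iota$ for some $j$. For such $u$ and $j$, convexity of influences shows that at least an $\iota/2$ fraction of the neighbors $v$ have $\Inf^{\le K}_{\pi_{uv}^{-1}(j)}(f_v)\ge\iota/2$. Each $f_v$ has at most $2K/\iota$ coordinates this influential. Label each bad $u$ by its $j$, and label each $v$ by a random such coordinate if it has one. In expectation this satisfies a fraction at least $\Pr(u\text{ bad})\,\iota^2/(4K)$ of the edges. Since the value is at most $\zeta$, we get $\Pr(u\text{ bad})\le\beta$.

By construction,
\[
\sep_{\rm tie}(f)=2\,\E_u\big[\mu_u-\E g_u(x)g_u(x')\big].
\]
The bracket is always nonnegative. If $u$ is not bad, it is at least $\mu_u(1-\mu_u)/m-\beta$ by \eqref{eq:gauss}. Therefore
\[
\sep_{\rm tie}(f)\ge\frac2m\,\E_u\,\mu_u(1-\mu_u)-3\beta\ge\frac2m\,\E_u\E_{v\sim u}\Var(f_v)-\frac1{48m},
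\]
where the last step uses concavity of $\mu(1-\mu)$. Finally, $\Pr(f_v(x)\ne f_v(x+\mathbf 1))\le4\Var(f_v)$, which gives the claim. \qed

\section{Proof of Theorem \ref{thm:round}}\label{app:round}

\subsection{Part (a)}

Let $u=|z-z'|$ and let $M$ be the maximum of $\sigma'$ on $[z,z']$. Integrating the bound $\sigma'(x+t)\ge e^{-|t|}\sigma'(x)$ on both sides of the maximizer gives
\[
|\sigma(z)-\sigma(z')|\ge M(1-e^{-u})\ge\frac{Mu}{1+u}.
\]
Since $\varphi(z,z')\le Mu$, it follows that
\[
|\sigma(z)-\sigma(z')|\le\varphi(z,z')\le(1+u)\,|\sigma(z)-\sigma(z')| .
\]

We use the notation from the proof of Theorem \ref{thm:main}. Put $Y=\sum_i\hE|\Delta_i|$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, $Y\le\cE+\sqrt{n\tau\cE}$. Since $|U_i|\le2\bar B\min\{1,|U_i|/\tau\}$, the objective of \eqref{eq:round} at $\bar r$ is at most $Y+2\bar B\cE$. The triangle inequality then gives
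\[
\|p(\hat r)-\bar p\|_1\le2Y+2\bar B\cE+1\le5\bar B\cE+n\tau/\bar B+1 .
\]
Our choice of $\tau$ satisfies $n\tau/\bar B\le\sqrt{nD}$ and $\bar BD/\tau\le\bar BD+\sqrt{nD}$. The claim follows from \eqref{eq:E} and \eqref{eq:grid}. \qed

\subsection{Part (b)}

Take $\hat p$ from \eqref{eq:main}. We may assume $1/n\le\gamma\le1$. Let $\hat z_i$ be $\sigma^{-1}(\hat p_i)$ rounded to a multiple of $1/n$, so that $\sum_i|\sigma(\hat z_i)-p_i^*|\le2\gamma n$.

\medskip\noindent\emph{Difference constraints.} For each $i$ and each integer $j\ge0$, create two constraints:
\[
z_i(r)\le\hat z_i+j\ \text{ with weight }\sigma'(\hat z_i+j),\qquad z_i(r)\ge\hat z_i-j\ \text{ with weight }\sigma'(\hat z_i-j).
\]
Discard those whose threshold exceeds $\log n$ in absolute value. The discarded weight is $O(1)$ in total, and the remaining weight is $O(n)$. Each remaining constraint has the form $r(a)-r(b)\le l_c$. View it as an arc $c$ from $b$ to $a$, with length $l_c\in\frac1n\Z$, $|l_c|\le\log n$, and weight $\nu_c$. Define
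\[
x_c(r)=\min\{1,(r(a)-r(b)-l_c)_+\},\qquad J(r)=\sum_c\nu_cx_c(r).
\]
Since $\sigma'$ varies by a factor of at most $e$ on a unit interval,
\begin{equation}\label{eq:J}
J(r)/e\le\sum_i|p_i(r)-\sigma(\hat z_i)|\le eJ(r)+C .
\end{equation}

\noindent\emph{A linear program.} For a walk $W$, let $x(W)$ and $l(W)$ denote sums over its arcs. Minimize $\sum_c\nu_cx_c$ over $x_c\in[0,1]$, subject to
\begin{equation}\label{eq:lp}
x(W)\ge\min\{1,-l(W)\}\quad\text{for every closed walk }W.
\end{equation}
Reward differences sum to zero around a closed walk, so $x(r^*)$ is feasible. By \eqref{eq:J} the optimum is $O(\gamma n)$.

A closed walk that violates \eqref{eq:lp} has $x(W)<1$ and $x(W)+l(W)<0$. It therefore contains a simple cycle that violates \eqref{eq:lp}. So it suffices to check closed walks with at most $d$ arcs. Dynamic programming over endpoints, number of arcs and total length does this in polynomial time. The ellipsoid method thus finds a feasible $x$ of cost $O(\gamma n)$.

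\medskip\noindent\emph{Decomposition.} We use \cite[Lemma 1.2]{bnw}. Take a digraph on $n$ vertices with nonnegative integer arc sizes $m_c$, and a positive integer $H$. In polynomial time one can delete a random set of arcs, containing each arc $c$ with probability $O(m_c\log^2n/H+n^{-10})$, with the following property. Any two vertices in one strongly connected component of the remaining graph are joined, in each direction, by a path of total size at most $H$ in the original graph.

Pad our graph with isolated vertices so that it has $n$ vertices. Apply the lemma with
\[
H=\lceil\gamma^{-1/2}\rceil,\qquad m_c=1+\lfloor2Hx_c\rfloor .
\]
The expected deleted weight is $O((n/H+\gamma n)\log^2n)$. Any two vertices of a component are joined by a path with at most $H$ arcs and with $x$-sum at most $1/2$.

Let $P$ be a path inside a component with $x(P)<1/2$. Close it with such a return path. The resulting closed walk has $x$-sum below $1$, so by \eqref{eq:lp} its length exceeds $-1$. Hence $l(P)\ge-1-H\log n$.

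Now let $W$ be a cycle of the remaining graph, and suppose $x(W)\ge1$. It lies in one component. Cut it greedily into at most $2x(W)+1\le3x(W)$ pieces, each consisting of a path with $x$-sum below $1/2$ followed by at most one arc. Each piece has length at least $-1-(H+1)\log n$. So
\[
l(W)+\lambda x(W)\ge0,\qquad\lambda=3\big(1+(H+1)\log n\big).
\]
If instead $x(W)<1$, the same inequality follows directly from \eqref{eq:lp}.

\medskip\noindent\emph{The reward.} The remaining graph has no negative cycle for the lengths $l_c+\lambda x_c$. Shortest-path potentials therefore give $\hat r$ with $\hat r(a)-\hat r(b)\le l_c+\lambda x_c$ on every remaining arc. Hence
\[
\E J(\hat r)\le C\lambda\gamma n+C(n/H+\gamma n)\log^2n\le Cn\sqrt\gamma\log^2n .
\]
The algorithm need not know $\gamma$: it tries every $H\le n$ and keeps the reward with the least $J$. The claim follows from \eqref{eq:J}. \qed

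\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Let $m=\lceil\epsilon^{-1/2}\rceil$, so that $2\le m\le2/\sqrt\epsilon$. Put $h=1/(20m)$ and $q_j=0.6+jh$ for $0\le j\le2m$. Define
\[
S(z)=\ell(z)-\ell(-z),\qquad R_q(z)=q\ell(z)+(1-q)\ell(-z)=\ell(z)-(1-q)S(z).
\]
In the designs below every pair is repeated a multiple of $20m$ times. With probability tending to one, $o(n)$ flips then suffice to make the empirical frequency exactly $q_j$ on every pair whose true probability is $q_j$.

Suppose first that, for some $j$, every minimizer $z$ of $R_{q_j}$ on $[-B,B]$ has $|\sigma(z)-q_j|>h/4$. Then two items with true probability $q_j$ give error above $1/(80m)$, and we are done.

Otherwise choose, for each $j$, a minimizer $t_j$ with $|\sigma(t_j)-q_j|\le h/4$. All the numbers $\sigma(t_j)$ lie in $[0.59,0.71]$, where the derivative of $\sigma^{-1}$ lies in $[4,5]$. Hence
\[
\tfrac13<t_0<\dots<t_{2m}<1,\qquad6h\le t_{j+1}-t_{j-1}\le12.5h .
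\]
The function $S$ is strictly decreasing, so $\Sigma=S(t_0)-S(t_{2m})>0$. By averaging, some odd $j$ has $S(t_{j-1})-S(t_{j+1})\le\Sigma/m$. Fix this $j$. Since $t_{j\pm1}$ minimizes $R_{q_{j\pm1}}=R_{q_j}\pm hS$, we have
\begin{equation}\label{eq:stretch}
R_{q_j}(t_{j\pm1})\le R_{q_j}(t_j)+h\Sigma/m .
\end{equation}
Since $t_{2m}$ minimizes $R_{0.7}$, we also have
\begin{equation}\label{eq:gain}
\ell(t_{2m})\le\ell(t_0)-0.3\,\Sigma .
\end{equation}

Take items $0,\dots,8m$. The true reward is $0$ on even items and $\sigma^{-1}(q_j)<1$ on odd items. A fraction $\theta=1/m^2\le\epsilon$ of the comparisons is between items $8m$ and $0$. The rest are divided equally among the $8m$ \emph{links}, each of which compares an odd item with one of its two neighbors. The adversary sets the frequency on every link to $q_j$, and makes item $8m$ win all of its comparisons with item $0$. This takes $(\theta/2+o(1))n$ flips.

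Consider the reward that puts each odd item $t_{j+1}$ above its left neighbor and $t_{j-1}$ above its right neighbor. Its gap between items $8m$ and $0$ is $4m(t_{j+1}-t_{j-1})\in[1.2,2.5]$, which exceeds $t_{2m}$. Its range is below $4$. By \eqref{eq:stretch}, \eqref{eq:gain} and $h/m=0.05\,\theta$, its average loss is at most
\[
(1-\theta)R_{q_j}(t_j)+\theta\ell(t_0)-0.25\,\theta\Sigma .
\]
Any feasible reward with $r(8m)-r(0)\le t_0$ has average loss at least $(1-\theta)R_{q_j}(t_j)+\theta\ell(t_0)$. So every minimizer has $r(8m)-r(0)>1/3$, whereas the true gap is $0$.

The absolute errors of the gaps on the links therefore sum to at least $1/3$. By \eqref{eq:sigma} and $q_j(1-q_j)\ge0.21$, the errors of the link probabilities sum to at least $1/30$. Each link carries a fraction at least $3/(32m)$ of the comparisons. The error is thus at least $1/(320m)\ge\sqrt\epsilon/640$. \qed

\end{document}
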